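# An Exact Duality for Targeted Poisoning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A targeted poisoning attack replaces a few actions of a reinforcement learning (RL) agent in order to bring about a chosen bad event. Shahbazi Gholiabad and Mahmoody (2025) showed that about $\sqrt T$ replacements in $T$ steps suffice when the environment is almost deterministic. They left open the theory of stochastic environments, of attacks on states and rewards, and of defenses.

We show that one curve governs all three. For every agent, environment and bad event, the interaction is equivalent to one in which each side draws a single uniform number, and the event is a monotone function of the two numbers. Consequently, the optimal curves for causing the event through actions and for suppressing it through states and rewards, at bounded likelihood ratio, are Legendre transforms of each other. In every environment, one of these two attacks succeeds with high probability using $O(\sqrt T)$ replacements. We also find the optimal monitor against attackers with unlimited budget, and show that $O(\sqrt T)$ replacements already attain the minimax value. Finally, for processes with $W$ states we remove the horizon altogether: at constant accuracy, the worst-case budget is $2^{\Theta(W)}$.

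## 1 Introduction

A run of an RL system has two sources of randomness. The agent randomizes its actions, and the environment randomizes its transitions and rewards. An adversary who poisons actions interferes with the first source and has to live with the second.

Most theory on action poisoning asks whether a learner can be made to follow a target policy (Liu and Lai, 2021; Rangi et al., 2022). Shahbazi Gholiabad and Mahmoody (2025) proposed a broader goal: raising the probability of an arbitrary event $\mathrm{BE}$ of the trajectory. Suppose the event has probability $p$, and the environment departs from a deterministic one with total probability at most $\alpha<p$. They prove that

$$O\Big(\sqrt{T\ln\tfrac{1}{(p-\alpha)\delta}}\Big)$$

replacements raise the probability to $1-\alpha-\delta$.

This hypothesis concerns the whole run, so any fixed amount of noise per step violates it for large $T$. Yet their experiments succeed in noisy environments. Some hypothesis is needed, because an event decided by the environment alone cannot be influenced through actions. The problem is to identify the quantity that separates these cases.

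### 1.1 Our Contribution

We identify this quantity, with no restriction on the learning algorithm, the noise or the event.

**A normal form.** We write the agent as a mixture of deterministic policies $\sigma^x$, and the environment as a mixture of deterministic environments $Q^y$, with $x,y$ uniform in $[0,1)$. The mixtures can be chosen so that the bad event occurs exactly when $y\ge\gamma(x)$, for one nondecreasing function $\gamma$ (Theorem 1).

**The exact power of action poisoning.** Let $\mathrm{Fail}(\epsilon)$ be the least failure probability of an action attack whose likelihood ratio is at most $1/\epsilon$. Let $\mathrm{Rob}(\delta)$ be the least probability of the bad event for the *unattacked* agent, over environments whose likelihood ratio to the true one is at most $1/\delta$. Theorem 2 states that

$$\mathrm{Fail}(\epsilon)=\sup_{0<\delta\le1}\ \delta\Big(1-\frac{\mathrm{Rob}(\delta)}{\epsilon}\Big).$$

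Thus $\mathrm{Rob}(\delta)$ takes the place of the initial probability $p$. If it is at least $\epsilon$, then $O(\sqrt{T\ln(2/\epsilon\delta)})$ replacements cause the event with probability $1-2\delta$. The earlier success and budget bounds are a special case.

**Actions against states and rewards.** With this budget, either an action poisoner can force the event, or a poisoner of states and rewards can suppress it (Corollary 3). Noise protects against the first attack only when it enables the second.

**Optimal monitoring.** The bound on the likelihood ratio is what a defender can enforce. For each false-alarm rate, we determine the minimax probability of causing the event undetected, over attacks of any budget (Theorem 6).

**Budgets independent of the horizon.** If the process has at most $W$ states at each time, then $(C\ln(2/\epsilon)/\delta)^{CW}$ replacements come within $\delta$ of $\mathrm{Fail}(\epsilon)$, however large $T$ is. The exponential dependence on $W$ is necessary (Theorem 7). The proof rests on a new inequality: a bounded submartingale with at most $W$ values at each time has bounded expected sum of $(2-c/W)$-th powers of its increments.

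**Limitations.** Our adversaries know the agent and the environment. Apart from Theorem 7, the results are information-theoretic. We do not extend the earlier polynomial-time guarantee to general simulators.

### 1.2 Further related work

When the adversary may replace *every* step of a process, square-root budgets go back to Lichtenstein et al. (1989). Etesami et al. (2020) obtained the optimal order in polynomial time, and the near-deterministic theorem is a reduction to their result. To turn likelihood ratios into replacements we use the coupling of Marton (1986).

The closest work in technique is that of Berman, Haitner and Tentes (2018) on two-party coin flipping. They show that one of the parties can force its outcome up to any constant error, by repeatedly removing "dominated measures" from the transcript distribution. Their basic lemma on these measures is essentially the zero-failure endpoint of Theorem 2, and the idea of alternating removal is theirs. We remove deterministic strategies from each side separately. This preserves the product structure and gives exact optimal values at every attack strength.

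The perturbed environments in $\mathrm{Rob}$ are those that Chow et al. (2015) use to interpret conditional value at risk. Conjugate value functions of a similar kind appear in quantile hedging (Föllmer and Leukert, 1999). Theorem 6 exhibits a least favorable attack in the spirit of Huber and Strassen (1973). Detection of attacks on Markov decision processes (MDPs) is studied by Russo and Proutiere (2022) and Rani and Franceschetti (2026). A recent preprint (arXiv:2612.48345) proves a square-root law for additive rewards under a relative-entropy constraint. We treat arbitrary events and history-dependent agents.

The closest relatives of our variation inequality concern bounded-width branching programs. Braverman et al. (2014) prove a length-independent variation bound for *regular* programs. For general programs, sensitivity to biased inputs can grow polylogarithmically with the length (Brody and Verbin, 2010; Steinberger, 2013).

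## 2 Background

**RL as a tree.** A *process* is a finite rooted tree whose nodes are histories and whose leaves, all at the same depth, are trajectories. Each internal node is an *action node* or an *environment node*. At an action node $h$, the policy draws a child from $\pi(\cdot\mid h)$. At an environment node, a child is drawn from $P(\cdot\mid h)$. We keep only children of positive probability. Each path has at most $T$ action nodes. A *bad event* is a Boolean function $\mathrm{BE}$ on the leaves.

Both kernels may depend on the whole history, so $\pi$ can be a learning algorithm. To model a separate testing phase, we declare all of its steps to be environment nodes. No bound below depends on the number of children, except in Corollary 5.

**Flows.** We use the sequence form of strategies (Kuhn, 1953; von Stengel, 1996). A *policy* $\sigma$ is any choice of distributions at the action nodes. Let $r_\sigma(h)$ be the product of its probabilities along the path to $h$. An *environment* $Q$ and the product $q_Q(h)$ are defined likewise at environment nodes. Then

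$$\Pr_{\sigma,Q}[\tau]=r_\sigma(\tau)\,q_Q(\tau). \tag{1}$$

An *action flow* is a nonnegative function $r$ on nodes whose value at an action node is the sum over its children, and whose value at an environment node equals that at each child. Its *mass* is its value at the root. The flows of mass one are exactly the functions $r_\sigma$: take $\sigma(h'\mid h)=r(h')/r(h)$ wherever $r(h)>0$. In particular, a mixture of policies is again a policy. *Environment flows* are defined symmetrically.

## 3 Threat model

An *action poisoner* sees the child drawn at each action node and may replace it by another child. The process continues from the replacement. Its *budget* is the largest number of replacements it makes on any run. A *feedback poisoner* does the same at environment nodes.

Here the agent's later decisions depend on the executed history, as in the proof of the near-deterministic theorem. Section 4.3 treats agents that record their intended actions instead.

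**Definition 1 (Plausibility).** For $\epsilon,\delta\in(0,1]$, a policy $\sigma$ is *$\epsilon$-plausible* if $\epsilon\,r_\sigma\le r_\pi$. An environment $Q$ is *$\delta$-plausible* if $\delta\,q_Q\le q_P$.

By (1), an $\epsilon$-plausible policy multiplies the probability of any event by at most $1/\epsilon$, in any environment.

**Definition 2 (Failure and robust probabilities).**

$$\mathrm{Fail}(\epsilon)=\min_{\sigma\ \epsilon\text{-plausible}}\Pr_{\sigma,P}[\neg\mathrm{BE}],\qquad \mathrm{Rob}(\delta)=\min_{Q\ \delta\text{-plausible}}\Pr_{\pi,Q}[\mathrm{BE}].$$

Both functions are nondecreasing.

**Definition 3 (Monitor).** A *monitor* assigns an alarm probability $m(\tau)\in[0,1]$ to each trajectory. Its *false-alarm rate* is $\mathbb E_{\pi,P}[m]$. The *undetected success* of an attack is the expectation of $\mathrm{BE}\cdot(1-m)$ under that attack.

An action outside the support of $\pi$ can be flagged without causing false alarms, so such actions do not help against a monitor.

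## 4 Targeted poisoning in stochastic environments

This section states the results. The proofs are in Appendices B to E.

### 4.1 The normal form

**Theorem 1.** *For every process and bad event, there are deterministic policies $(\sigma^x)_{x\in[0,1)}$, deterministic environments $(Q^y)_{y\in[0,1)}$, and a nondecreasing function $\gamma:[0,1)\to[0,1]$ with the following properties. All three are piecewise constant on finitely many intervals of the form $[a,b)$.*

- ***Mixture.*** *$r_\pi=\int_0^1 r_{\sigma^x}\,dx$ and $q_P=\int_0^1q_{Q^y}\,dy$.*
- ***Monotonicity.*** *The trajectory generated by $\sigma^x$ and $Q^y$ is bad if and only if $y\ge\gamma(x)$.*

Let $\sigma_\epsilon$ be the uniform mixture of the policies $\sigma^x$ with $x<\epsilon$. Let $Q_\delta$ be the uniform mixture of the environments $Q^y$ with $y<\delta$. They are $\epsilon$-plausible and $\delta$-plausible, respectively. Put

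$$F(\epsilon)=\int_0^\epsilon\gamma(x)\,dx,\qquad G(\delta)=\int_0^1(\delta-\gamma(x))_+\,dx .$$

### 4.2 Optimal attacks

**Theorem 2.** *For every process, every bad event and all $\epsilon,\delta\in(0,1]$,*

$$\mathrm{Fail}(\epsilon)=\frac{F(\epsilon)}\epsilon=\sup_{0<y\le1}y\Big(1-\frac{\mathrm{Rob}(y)}\epsilon\Big),\qquad \mathrm{Rob}(\delta)=\frac{G(\delta)}\delta=\sup_{0<x\le1}x\Big(1-\frac{\mathrm{Fail}(x)}\delta\Big). \tag{2}$$

*The pair $(\sigma_\epsilon,Q_\delta)$ is a saddle point of $\Pr_{\sigma,Q}[\mathrm{BE}]$, maximized over $\epsilon$-plausible $\sigma$ and minimized over $\delta$-plausible $Q$.*

*If $\mathrm{Rob}(\delta)\ge\epsilon$, then $\mathrm{Fail}(\epsilon)\le\delta$, and some action poisoner achieves the following.*

- ***Success.*** *The bad event occurs with probability at least $1-2\delta$.*
- ***Budget.*** *At most $3\sqrt{T\ln(2/\epsilon\delta)}$ actions are replaced.*

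*Conversely, if $\delta\le1/2$ and $\mathrm{Rob}(2\delta)<\epsilon/2$, then $\mathrm{Fail}(\epsilon)>\delta$.*

Two extreme cases illustrate (2). Write $p=\Pr_{\pi,P}[\mathrm{BE}]$. In a deterministic environment, $\mathrm{Rob}\equiv p$ and $\mathrm{Fail}(\epsilon)=(1-p/\epsilon)_+$. If the environment alone decides the event, then $\mathrm{Rob}(1-p)=0$ and $\mathrm{Fail}\equiv1-p$. The order of the budget is optimal already in the first case (Etesami et al., 2020).

Formula (2) also gives certificates of safety. Exhibit a $\delta$-plausible environment in which the unattacked agent meets the bad event with probability $p'$. This proves $\mathrm{Fail}(\epsilon)\ge\delta(1-p'/\epsilon)$, and such certificates attain every positive value of $\mathrm{Fail}(\epsilon)$.

**Corollary 3 (Dichotomy).** *Suppose each path has at most $T$ nodes of each type, and let $B=3\sqrt{T\ln(2/\epsilon\delta)}$. At least one of the following holds.*

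- *An action poisoner with budget $B$ causes the bad event with probability at least $1-2\delta$.*
- *A feedback poisoner with budget $B$ holds its probability to at most $2\epsilon$.*

For example, suppose a defense guarantees that feedback poisoning with budget $3\sqrt{T\ln(10/p\delta)}$ changes $p$ by at most a factor of two. Then action poisoning with the same budget raises $p$ to $1-2\delta$.

Call a process *$\alpha$-deterministic* if each environment node has a designated child and, under every policy, the probability of ever drawing another child at such a node is at most $\alpha$. By a union bound, this covers the processes of Shahbazi Gholiabad and Mahmoody (2025).

**Corollary 4.** *If the process is $\alpha$-deterministic, $p>\alpha$ and $0<\delta\le1-\alpha$, then $\mathrm{Rob}(\alpha+\delta)\ge(p-\alpha)\delta$. Hence budget $3\sqrt{T\ln(2/((p-\alpha)\delta^2))}$ gives success at least $1-\alpha-2\delta$.*

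### 4.3 Hidden replacements

Suppose the agent never learns that an action was replaced. Then a square-root budget need not suffice, even in a deterministic environment. For example, let the agent toss a coin once and repeat the result forever, and let the bad event be that every executed action equals 1. Success above $1/2$ requires budget $T$.

The duality still describes the optimal budget. Define the *faulty process* as follows. In each of the $T\ge2$ attackable rounds, the agent's intended action is drawn at an environment node. An action node follows. It executes the intended action with probability $1-1/T$, and otherwise executes a uniformly random different action from the action set $\mathcal A$. The state and reward are then drawn at an environment node.

Let $\mathrm{Rob}_f$ be the robust probability in this process. Let $B^*(\delta)$ be the least budget with which any hidden-replacement attack succeeds with probability at least $1-\delta$, or $\infty$ if there is none.

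**Corollary 5.** *For $0<\delta\le1/2$,*

$$B^*(2\delta)\le 2+\ln\frac1{\delta\,\mathrm{Rob}_f(\delta)},\qquad B^*(\delta)\ge\frac1{\ln(T|\mathcal A|)}\,\ln\frac1{8\,\mathrm{Rob}_f(2\delta)} .$$

### 4.4 Optimal monitors

**Theorem 6.** *Let $0<\beta<\Pr_{\pi,P}[\mathrm{BE}]$, and let $\delta$ be the unique solution of $\delta\,\mathrm{Rob}(\delta)=\beta$.*

- ***Defense.*** *Some monitor with false-alarm rate $\beta$ holds every action poisoner, of any budget, to undetected success at most $1-\delta$.*
- ***Attack.*** *One action poisoner has undetected success at least $1-\delta$ against every monitor with false-alarm rate at most $\beta$. It makes at most $\sqrt{T\ln(1/\beta)/2}$ replacements in expectation.*
- ***Early warning.*** *For each $\epsilon\in(0,1)$, some deterministic online monitor with false-alarm rate at most $\epsilon$ holds every action poisoner to undetected success at most $1-\mathrm{Fail}(\epsilon)$. It raises its alarm only immediately after an action node.*

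When training and testing are separate, the last monitor reaches its decision before testing begins.

### 4.5 Finite-state processes

**Definition 4 (Width).** A process has *width* $W$ if the nodes at each depth can be labeled with at most $W$ states so that the type of a node, the law of the next state, and the value of $\mathrm{BE}$ depend only on the depth and the state.

For example, an MDP with a Markov policy and a reachability event has width at most $2|\mathcal S||\mathcal A|$, even if the policy and transitions vary with time. For a learning agent, the state must include its memory.

**Theorem 7.** *There is an absolute constant $C$ such that, for every process of width $W$ and all $\epsilon,\delta\in(0,1]$, some action poisoner achieves the following.*

- ***Success.*** *It fails with probability at most $\mathrm{Fail}(\epsilon)+\delta$. This is at most $2\delta$ if $\mathrm{Rob}(\delta)\ge\epsilon$.*
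- ***Budget.*** *It replaces at most $(C\ln(2/\epsilon)/\delta)^{CW}$ actions, whatever the horizon.*
- ***Complexity.*** *It is computed from the state transition tables with $O(W^2)$ arithmetic operations per time step.*

*Conversely, for every $k\ge1$ there is a process of width $2k+4$, with deterministic transitions and $\mathrm{Fail}(1/3)=0$, in which every attack of budget $B$ succeeds with probability at most $1/2+B/2^k$.*

Thus for $\epsilon=1/3$ and $\delta=1/4$, the worst-case budget over all horizons is $2^{\Theta(W)}$.

## 5 Conclusion and future directions

The power of plausible action poisoning is determined by how well the bad event survives plausible changes to the environment. The same quantity gives the optimal attack on feedback and the optimal monitor. For finite-state processes, the budget need not grow with the horizon.

It would be useful to estimate $\mathrm{Rob}$ for specific learning algorithms. We also do not know whether the budget in Theorem 7 can be reduced to $2^{O(W)}$ times a fixed polynomial in $\ln(2/\epsilon)$ and $1/\delta$.

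## A Borrowed technical tools

We use four classical facts.

- **Zermelo's theorem.** In a finite win-or-lose game of perfect information without chance moves, one player has a deterministic winning strategy.
- **Azuma–Hoeffding.** If each of $T$ martingale differences lies, conditionally, in an interval of length one, their sum exceeds $s$ with probability at most $e^{-2s^2/T}$.
- **Kolmogorov's inequality.** A martingale with $M_0=0$ satisfies $\Pr[\max_t|M_t|\ge s]\le\mathbb E M_n^2/s^2$.
- **Pinsker's and Le Cam's inequalities.** Distributions $\mu,\nu$ at total variation distance $d$ satisfy $2d^2\le\mathrm{KL}(\mu\|\nu)$ and $\sum_i\sqrt{\mu_i\nu_i}\le\sqrt{1-d^2}$.

The next lemma is Marton's coupling, with a tail bound added.

**Lemma 8.** *If $\sigma$ is $\epsilon$-plausible, some action poisoner produces exactly the law $\Pr_{\sigma,P}$, and its number $N$ of replacements satisfies, for all $\zeta\in(0,1]$,*

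$$\mathbb EN\le\sqrt{T\ln(1/\epsilon)/2},\qquad \Pr\Big[N>3\sqrt{T\ln(2/\epsilon\zeta)}\Big]\le\zeta .$$

*The same holds for environments and feedback poisoners, with $T$ bounding the number of environment nodes on a path.*

*Proof.* At each action node, couple $\pi(\cdot\mid h)$ and $\sigma(\cdot\mid h)$ maximally. At the $t$-th action node, a replacement then has conditional probability $d_t$, the total variation distance between the two laws. Pinsker's inequality and the chain rule give $2\,\mathbb E\sum d_t^2\le\ln(1/\epsilon)$. Cauchy–Schwarz gives the first bound.

Let $L=r_\sigma/r_\pi\le1/\epsilon$. By Le Cam's inequality, the $t$-th action multiplies $L^{-1/2}$ by a factor of conditional mean at most $e^{-d_t^2/2}$. Therefore

$$\mathbb E\Big[L^{-1/2}e^{\sum d_t^2/2}\Big]\le1,\qquad\text{so}\qquad \mathbb E\,e^{\sum d_t^2/2}\le\epsilon^{-1/2}.$$

Put $u=\ln(2/\epsilon\zeta)$. By Markov's inequality, $\sum d_t^2\le2u$ except with probability $\zeta/2$. By Azuma–Hoeffding, $N\le\sum d_t+\sqrt{Tu/2}$ except with probability $\zeta/2$. When both hold, $N\le\sqrt{2Tu}+\sqrt{Tu/2}\le3\sqrt{Tu}$. ∎

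Stopping this poisoner when it reaches the stated budget changes the probability of any event by at most $\zeta$.

## B Proof of Theorem 1

We maintain an action flow $r$ and an environment flow $q$, initially $r_\pi$ and $q_P$, and remove one deterministic strategy in each round.

Suppose both flows have positive mass. Let $H=\{h:r(h)q(h)>0\}$. This set contains the root. It is closed under taking ancestors, since flows do not increase along paths. Every internal node in $H$ has a child in $H$, because one flow is split among the children and the other is copied.

Consider the game on $H$ in which one player moves at action nodes and wants a bad leaf, while the other moves at environment nodes and wants a leaf that is not bad. By Zermelo's theorem, one of them has a deterministic winning strategy.

Suppose the first player does. Extend the strategy to a deterministic policy $\sigma$ on the whole tree, choosing a child with $r>0$ at every action node with $r>0$. By induction on depth, $r_\sigma(h)=1$ implies $r(h)>0$. A leaf with $r_\sigma(\tau)q(\tau)>0$ therefore lies in $H$ and follows the winning strategy. Hence

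$$r_\sigma(\tau)\,q(\tau)>0\ \Longrightarrow\ \mathrm{BE}(\tau)=1. \tag{3}$$

Let $\mu=\min\{r(h):r_\sigma(h)=1\}>0$. Replace $r$ by $r-\mu r_\sigma$, which is a flow with strictly smaller support. Set $\sigma^x=\sigma$ on the next unused interval of length $\mu$ in $[0,1)$.

If the second player wins, do the symmetric thing. This removes from $q$ a deterministic environment $Q$ such that no leaf with $r(\tau)q_Q(\tau)>0$ is bad. Assign $Q$ to the next unused interval of values of $y$.

Each round shrinks a support, so eventually one flow is zero. Exhaust the other in the same way, using arbitrary deterministic strategies supported in it. The mixture property now holds by construction.

Fix $x$ and $y$. Whichever of $\sigma^x$ and $Q^y$ was removed first was removed while both flows were nonzero. If it was $\sigma^x$, then $q_{Q^y}$ is supported within the flow $q$ of that round, and (3) shows that their trajectory is bad. If it was $Q^y$, their trajectory is not bad, by symmetry.

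Let $\gamma(x)$ be the total environment mass removed before $\sigma^x$. This is nondecreasing, and $Q^y$ was removed before $\sigma^x$ exactly when $y<\gamma(x)$. ∎

## C Proof of Theorem 2 and its corollaries

**The values of $\sigma_\epsilon$ and $Q_\delta$.** Expression (1) is bilinear in the two flows, so Theorem 1 gives

$$\Pr_{\sigma_\epsilon,P}[\neg\mathrm{BE}]=F(\epsilon)/\epsilon,\qquad\Pr_{\pi,Q_\delta}[\mathrm{BE}]=G(\delta)/\delta. \tag{4}$$

For $x,y\in[0,1]$ we have $G(y)\ge\int_0^x(y-\gamma)$, that is,

$$F(x)+G(y)\ge xy. \tag{5}$$

Equality holds when $\gamma\le y$ on $[0,x)$ and $\gamma\ge y$ on $[x,1)$. We then call $x$ and $y$ *partners*. Since $\gamma$ is nondecreasing, every $x$ has a partner, and so does every $y$.

**Optimality.** If $\sigma$ is $x$-plausible and $Q$ is $y$-plausible, then

$$1=\Pr_{\sigma,Q}[\neg\mathrm{BE}]+\Pr_{\sigma,Q}[\mathrm{BE}]\le\frac{\Pr_{\sigma,P}[\neg\mathrm{BE}]}{y}+\frac{\Pr_{\pi,Q}[\mathrm{BE}]}{x}. \tag{6}$$

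Let $\sigma$ be $\epsilon$-plausible, and let $y$ be a partner of $\epsilon$. If $y>0$, apply (6) with $Q=Q_y$ to get

$$\epsilon\Pr_{\sigma,P}[\neg\mathrm{BE}]\ge\epsilon y-G(y)=F(\epsilon).$$

If $y=0$, then $F(\epsilon)=0$ and this bound is trivial. With (4), we obtain $\mathrm{Fail}(\epsilon)=F(\epsilon)/\epsilon$. Symmetrically, $\mathrm{Rob}(\delta)=G(\delta)/\delta$.

By (5) and the existence of partners,

$$F(\epsilon)=\max_{0\le y\le 1}\big(\epsilon y-G(y)\big),\qquad G(\delta)=\max_{0\le x\le 1}\big(x\delta-F(x)\big).$$

Dividing by $\epsilon$ and $\delta$, and using continuity at zero, gives (2).

**The saddle point.** The optimality argument used only the two properties in Theorem 1. These hold for the pair $(\sigma_\epsilon,P)$, with the families $\sigma^{\epsilon x}$ and $Q^y$. Hence $Q_\delta$ is a best response to $\sigma_\epsilon$. They also hold for $(\pi,Q_\delta)$, with the families $\sigma^x$ and $Q^{\delta y}$ and the function $\min(1,\gamma/\delta)$. Hence $\sigma_\epsilon$ is a best response to $Q_\delta$.

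**The attack and the converse.** Suppose $\mathrm{Rob}(\delta)\ge\epsilon$. In the first supremum of (2), the terms with $y\ge\delta$ are nonpositive and the others are at most $\delta$. So $\mathrm{Fail}(\epsilon)\le\delta$. Lemma 8, applied to $\sigma_\epsilon$ with $\zeta=\delta$, gives the success and budget bounds. For the converse, take $y=2\delta$ in (2). ∎

**Proof of Corollary 3.** If $\mathrm{Rob}(\delta)\ge\epsilon$, use Theorem 2. Otherwise, apply Lemma 8 to $Q_\delta$ with $\zeta=\epsilon$. ∎

**Proof of Corollary 4.** Let $Q$ be $(\alpha+\delta)$-plausible. Call a trajectory *designated* if all its environment moves are designated. Given such a trajectory $\tau$, take a deterministic policy $\sigma$ that follows it. Under $\sigma$, no other designated trajectory is possible. Therefore

$$q_Q(\tau)=\Pr_{\sigma,Q}[\tau]\ge1-\frac{\alpha}{\alpha+\delta}\ge\delta .$$

The sum of $r_\pi(\tau)$ over bad designated trajectories is at least their probability under $(\pi,P)$, which is at least $p-\alpha$. So $\Pr_{\pi,Q}[\mathrm{BE}]\ge(p-\alpha)\delta$. Theorem 2 gives $\mathrm{Fail}((p-\alpha)\delta)\le\alpha+\delta$. Apply Lemma 8 with $\zeta=\delta$. ∎

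**Proof of Corollary 5.** A hidden-replacement attack is exactly a policy at the action nodes of the faulty process. Its cost is the number $N$ of rounds in which the executed and intended actions differ.

For the upper bound, let $\epsilon=\mathrm{Rob}_f(\delta)$, which we may assume positive. The policy $\sigma_\epsilon$ fails with probability at most $\delta$. In the unattacked faulty process, $N$ is binomial with mean one, so $\mathbb Ee^N\le e^2$. Under $\sigma_\epsilon$ we therefore have $\Pr[N>b]\le e^{2-b}/\epsilon$. Stopping at budget $b=2+\ln(1/\epsilon\delta)$ loses at most another $\delta$.

For the lower bound, consider an attack of budget $B$ that fails with probability at most $\delta$. Every history it reaches satisfies

$$r_\pi(h)\ge(1-1/T)^T(T|\mathcal A|)^{-B}\ge\tfrac14(T|\mathcal A|)^{-B}=:\epsilon .$$

The attack is thus $\epsilon$-plausible. The converse in Theorem 2 gives $\mathrm{Rob}_f(2\delta)\ge\epsilon/2$, which rearranges to the claim. ∎

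## D Proof of Theorem 6

The function $G(\delta)=\delta\,\mathrm{Rob}(\delta)$ is continuous and is strictly increasing wherever it is positive. Also $G(0)=0$ and $G(1)=\Pr_{\pi,P}[\mathrm{BE}]$. So $G(\delta)=\beta$ has a unique solution.

Every action poisoner produces a law $\Pr_{\sigma,P}$, where $\sigma$ is the conditional law of the executed action given the executed history. It therefore suffices to defend against all policies.

**Defense.** Let $w=\delta\,q_{Q_\delta}/q_P\in[0,1]$ and $m=\mathrm{BE}\cdot w$. The false-alarm rate is $\delta\Pr_{\pi,Q_\delta}[\mathrm{BE}]=\beta$. For every policy $\sigma$,

$$\mathbb E_{\sigma,P}[w]=\delta\sum_\tau r_\sigma(\tau)\,q_{Q_\delta}(\tau)=\delta .$$

Since $\mathrm{BE}\cdot(1-m)\le1-w$, the undetected success is at most $1-\delta$.

**Attack.** Let $\epsilon$ be a partner of $\delta$. Then $F(\epsilon)+\beta=\epsilon\delta$, so $\epsilon\ge\beta$. A monitor with false-alarm rate at most $\beta$ flags $\sigma_\epsilon$ with probability at most $\beta/\epsilon$. The undetected success of $\sigma_\epsilon$ is therefore at least

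$$1-\frac{F(\epsilon)}\epsilon-\frac\beta\epsilon=1-\delta .$$

Lemma 8 bounds the expected number of replacements.

**Early warning.** Now let $\epsilon\in(0,1)$ be arbitrary, and consider the action flow

$$r_\pi-\epsilon\,r_{\sigma_\epsilon}=\int_\epsilon^1r_{\sigma^x}\,dx .$$

Raise the alarm at the first history where this flow is zero. The flow changes only after action nodes, and once zero it stays zero. On flagged trajectories $r_\pi=\epsilon\,r_{\sigma_\epsilon}$, so the false-alarm rate is at most $\epsilon$.

Run any policy against $P$, realized as $Q^Y$ with $Y$ uniform. An unflagged trajectory is consistent with some $\sigma^x$ with $x\ge\epsilon$, so it is the trajectory of $\sigma^x$ and $Q^Y$. If it is bad, then $Y\ge\gamma(x)\ge\gamma(\epsilon)$. The undetected success is thus at most $1-\gamma(\epsilon)\le1-F(\epsilon)/\epsilon=1-\mathrm{Fail}(\epsilon)$. ∎

## E Proof of Theorem 7

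We first prove the variation inequality, then derive the attack, and finally construct the lower bound.

### E.1 Submartingales with few values

**Lemma 9.** *There are absolute constants $c\in(0,1/4]$ and $C_0\ge1$ with the following property. Let $X_0,\dots,X_n$ be a $[0,1]$-valued submartingale on a finite probability space, in which each $X_t$ takes at most $W$ values. With $\lambda=c/W$ and $\Delta_t=X_t-X_{t-1}$,*

$$\mathbb E\sum_{t=1}^n|\Delta_t|^{2-\lambda}\le C_0 .$$

The idea is to track the least mean squared error in recovering $X_t$ from an observation blurred at scale $s$. This error is bounded. A small martingale step increases it, unless another possible value of $X_t$ lies at distance comparable to $s$. That can happen at only $O(W)$ dyadic scales.

*Proof.* All implied constants are absolute. Fix a twice continuously differentiable probability density $K$ on $\mathbb R$ supported in $[-1,1]$. For a scale $s\in\{2^j:j\in\mathbb Z\}$, put $K_s(z)=K(z/s)/s$. Then $\int|K_s'|=O(1/s)$ and $\int|K_s''|=O(1/s^2)$.

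**Step 1: a potential at each scale.** Fix $t$ and $s$, and call the possible values of $X_t$ *atoms*. Define

$$g(z)=\frac{\mathbb E[X_tK_s(z-X_t)]}{\mathbb E[K_s(z-X_t)]}$$

when the denominator is positive. Otherwise, let $g(z)$ be the smallest atom within $2s$ of $z$, or $z$ itself if there is none. In all cases $|g(z)-z|\le2s$. If some atom is within $2s$ of $z$, then $g(z)$ is a convex combination of such atoms. Set

$$\phi_{t,s}(x)=\int K_s(z-x)\,(x-g(z))^2\,dz,\qquad\Psi_{t,s}=\mathbb E\,\phi_{t,s}(X_t).$$

For each $z$, the value $g(z)$ minimizes $\mathbb E[K_s(z-X_t)(X_t-b)^2]$ over $b\in\mathbb R$. Comparing with $b=z$ and $b=0$ gives the first bound below. Comparing the minimizer for time $t-1$ with the one for time $t$ gives the second:

$$0\le\Psi_{t,s}\le\min(s^2,1),\qquad\Psi_{t-1,s}\le\mathbb E\,\phi_{t,s}(X_{t-1}). \tag{7}$$

For $x\in[0,1]$, let $d(x)=\sup_{|z-x|\le s}|x-g(z)|$. Always $d(x)\le3s$. If $s\ge1$, every atom is within $2s$ of each such $z$, so $g(z)\in[0,1]$ and $d(x)\le1$. Differentiating under the integral gives

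$$|\phi_{t,s}'(x)|=O(\min(s,1)),\qquad|\phi_{t,s}''(x)-2|=O(d(x)/s). \tag{8}$$

**Step 2: Taylor remainders.** Let

$$R_{t,s}=\phi_{t,s}(X_t)-\phi_{t,s}(X_{t-1})-\phi'_{t,s}(X_{t-1})\,\Delta_t .$$

By (7), the first two terms together have expectation at most $\Psi_{t,s}-\Psi_{t-1,s}$. The conditional means of the $\Delta_t$ are nonnegative, and their expectations sum to at most one. Together with (8), this gives

$$\mathbb E\sum_tR_{t,s}\le O(\min(s,1)). \tag{9}$$

Also by (8),

$$|R_{t,s}|=O\big(\min(\Delta_t^2,\ s|\Delta_t|)\big). \tag{10}$$

**Step 3: most scales give a gain.** By (8), there is an absolute $\theta\in(0,1]$ such that $d(x)\le2\theta s$ implies $\phi''_{t,s}(x)\ge1$. Call $s$ *clear* for an atom $a$ if no atom lies at a distance in $(\theta s,4s]$ from $a$. Each other atom rules out $O(1)$ scales, so all but $O(W)$ scales are clear for $a$.

Suppose $s$ is clear for the realized value $a=X_t$, and $|\Delta_t|\le\theta s$. Let $x$ lie between $X_{t-1}$ and $X_t$, and let $|z-x|\le s$. Then $|z-a|\le2s$, so $g(z)$ is a convex combination of atoms within $4s$ of $a$. Since $s$ is clear, these atoms are within $\theta s$ of $a$. Thus $d(x)\le2\theta s$, and Taylor's theorem gives

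$$R_{t,s}\ge\Delta_t^2/2. \tag{11}$$

**Step 4: summing over scales.** Let $0<\lambda\le1/2$ and suppose $\Delta_t\ne0$. Let $\ell$ be the least scale with $\theta\ell\ge|\Delta_t|$, so that $\ell<2|\Delta_t|/\theta$. Use (11) at the clear scales $s\ge\ell$, and (10) at all other scales:

$$\sum_ss^{-\lambda}R_{t,s}\ \ge\ \frac{\Delta_t^2}2\sum_{s\ge\ell}s^{-\lambda}-O(W)\,\Delta_t^2\,\ell^{-\lambda}-O(|\Delta_t|)\sum_{s<\ell}s^{1-\lambda}.$$

The first sum on the right is at least $\ell^{-\lambda}/\lambda$, and the last is at most $3\ell^{1-\lambda}$. So the right side is at least $\Delta_t^2\ell^{-\lambda}\big(\frac1{2\lambda}-C_1W\big)$ for an absolute $C_1\ge1$. Taking $\lambda=1/(4C_1W)$ gives

$$\sum_ss^{-\lambda}R_{t,s}\ge\frac\theta{8\lambda}\,|\Delta_t|^{2-\lambda}.$$

This also holds when $\Delta_t=0$. The series converge absolutely by (10). Summing over $t$, taking expectations and using (9), we get

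$$\frac\theta{8\lambda}\,\mathbb E\sum_t|\Delta_t|^{2-\lambda}\le O(1)\sum_ss^{-\lambda}\min(s,1)=O(1/\lambda).\qquad∎$$

### E.2 The attack

Charge a price $\eta\in(0,1]$ for each replacement. Define $V$ backward from $V(\tau)=1-\mathrm{BE}(\tau)$. At an environment node, let $V(h)=\mathbb E_{h'\sim P}V(h')$. At an action node, let $V_*(h)$ be the least value of a child, and set

$$V(h)=\mathbb E_{h'\sim\pi}\min\{V(h'),\ \eta+V_*(h)\}.$$

The function $V$ takes values in $[0,1]$ and depends only on the depth and the state. This gives the complexity claim.

The poisoner replaces a drawn child $h'$ by a minimizing child whenever $V(h')>\eta+V_*(h)$. If it makes $N$ replacements, backward induction shows that

$$\Pr[\neg\mathrm{BE}]+\eta\,\mathbb EN=V(\text{root}).$$

Stop it at budget $1/\eta$. By Markov's inequality, the stopped poisoner fails with probability at most $V(\text{root})$. It remains to compare this number with $\mathrm{Fail}(\epsilon)$.

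Let $h_0,h_1,\dots$ be the successive histories, and put $X_t=V(h_t)$ and $\Delta_t=X_t-X_{t-1}$. Under $(\pi,P)$, the sequence $X$ is a submartingale with at most $W$ values at each time. If $h_{t-1}$ is an action node, put

$$D_t=\min\{X_t,\ \eta+V_*(h_{t-1})\}-X_{t-1},$$

and otherwise put $D_t=0$. Under $(\pi,P)$, the $D_t$ are martingale differences. At action nodes $V_*\le V\le V_*+\eta$, so there

$$D_t\le\Delta_t,\qquad|D_t|\le\min(\eta,|\Delta_t|).$$

In particular, $D_t^2\le\eta^\lambda|\Delta_t|^{2-\lambda}$ for all $t$. Apply Lemma 9 to the process started at any node. It shows that the conditional expectation of the sum of all future $D_t^2$ is at most $v^2:=C_0\eta^\lambda$. Note that $|D_t|\le\eta\le v$.

Let $M=\sum_tD_t$. By Kolmogorov's inequality, starting from any node, the partial sums move by $2v$ or more with probability at most $1/4$. When they first do so, they have moved by less than $3v$. Restarting at each such time gives

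$$\Pr_{\pi,P}\big[|M|\ge3vj\big]\le4^{-j}\qquad(j=0,1,2,\dots).$$

For an $\epsilon$-plausible $\sigma$, it follows that

$$\mathbb E_{\sigma,P}|M|\le3v\sum_{j\ge0}\min(1,4^{-j}/\epsilon)=O\big(v\ln(2/\epsilon)\big).$$

Under $(\sigma,P)$, the increments $\Delta_t$ at environment nodes still have conditional mean zero. Hence

$$\Pr_{\sigma,P}[\neg\mathrm{BE}]=V(\text{root})+\mathbb E_{\sigma,P}\sum_t\Delta_t\ \ge\ V(\text{root})+\mathbb E_{\sigma,P}M .$$

Taking $\sigma=\sigma_\epsilon$ gives

$$V(\text{root})\le\mathrm{Fail}(\epsilon)+C_2\,\eta^{\lambda/2}\ln(2/\epsilon)$$

for an absolute $C_2\ge2$. Choose $1/\eta=(C_2\ln(2/\epsilon)/\delta)^{2/\lambda}$. Since $\lambda=c/W$, this proves the success and budget claims.

### E.3 The lower bound

We simulate a random walk on $\{-2^k,\dots,2^k\}$ with $2k+4$ states and time-dependent deterministic transitions. The policy draws each action uniformly from $\{-1,+1\}$.

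The states are $\mathsf{in}$, $\mathsf{out}_-$, $\mathsf{out}_+$, an absorbing state $\bot$, and scratch states $\mathsf l_j,\mathsf r_j$ for $0\le j<k$. The first three have *positions* $0$, $-2^k$ and $2^k$. Scratch states receive positions when they are used.

For states $u,u_-,u_+$ at positions $z,\ z-2^j,\ z+2^j$, define a fixed sequence of steps $\mathsf{Split}_j(u;u_-,u_+)$ as follows.

- $\mathsf{Split}_0$ is one step. From $u$, action $\pm1$ leads to $u_\pm$. All other states stay put.
- $\mathsf{Split}_{j+1}$ gives $\mathsf l_j$ and $\mathsf r_j$ the positions $z-2^j$ and $z+2^j$. It then repeats the three calls
$$\mathsf{Split}_j(u;\mathsf l_j,\mathsf r_j),\qquad\mathsf{Split}_j(\mathsf l_j;u_-,u),\qquad\mathsf{Split}_j(\mathsf r_j;u,u_+)$$
$2k$ times. One last step sends $u$ to $\bot$ and fixes all other states.

The process starts at $\mathsf{in}$ and runs $\mathsf{Split}_k(\mathsf{in};\mathsf{out}_-,\mathsf{out}_+)$. The bad event is ending at $\mathsf{out}_+$.

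The following holds by induction on $j$, for any actions. Suppose the agent is not in a scratch state of index below $j$ when $\mathsf{Split}_j$ begins. If it starts at $u$, it ends in $\{u_-,u_+,\bot\}$. Otherwise it does not move. In particular, a scratch state is never occupied when its position is reassigned.

Freeze the agent's position when it enters $\bot$. The position then stays in $[-2^k,2^k]$. It changes only when the agent is at the input state of a $\mathsf{Split}_0$ step, and then it changes by the executed action.

**Without an attack.** Let $f_j$ be the probability that $\mathsf{Split}_j$ sends an agent at $u$ to $\bot$, so $f_0=0$. By induction, the two exits of each routine are equally likely. In one repetition within $\mathsf{Split}_{j+1}$, an agent at $u$ therefore returns to $u$ with probability at most $1/2$. It is sent to $\bot$ with probability at most $2f_j$. Hence $f_{j+1}\le4^{-k}+4f_j$, which gives $f_k\le1/3$.

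The bad event thus has probability $(1-f_k)/2\ge1/3$. The environment is deterministic, so (2) gives $\mathrm{Fail}(1/3)=0$.

**Under an attack.** Let $Z$ be the final position. Each drawn action has conditional mean zero, and each replacement adds at most two to the corresponding increment. An attack of budget $B$ therefore has $\mathbb EZ\le2B$. On the other hand, $Z=2^k$ on the bad event and $Z\ge-2^k$ always, so $\mathbb EZ\ge2^k(2\Pr[\mathrm{BE}]-1)$. It follows that $\Pr[\mathrm{BE}]\le1/2+B/2^k$. ∎
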